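\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}

\title{\bf Sustainability of Resource Consumption Networks:\\ A Sharp Threshold on Social Power}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines which social networks can deplete a renewable resource in the consumption model of Manzoor, Rovenskaya and Muhammad, where growth is logistic and consumption efforts are unconstrained in sign and size. The network is fixed but otherwise arbitrary. Call it sustainable if, for all positive ecological parameters, the resource eventually stays between two positive levels that do not depend on the initial state. We prove that a network is sustainable if and only if no agent holds more than twice the average social power. Above this threshold, suitable parameters make the resource collapse from every initial state in any prescribed compact set. For fixed parameters, the outcome is governed by a single number $\lambda$ that does not depend on the agents' scarcity thresholds. If $\lambda<1$, every solution persists. If $\lambda>1$, a nonempty open set of solutions collapses through shortages whose successive lengths have limiting ratio $\lambda$, and all other solutions persist. Star graphs show that a locally stable equilibrium is neither necessary nor sufficient to rule out collapse.
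\end{abstract}

\section{Introduction}

Whether a community preserves a shared resource depends on who listens to whom \cite{ostrom,bodin}. Influence in a real community is rarely equal, which raises a basic question for resource governance: how much influence can one member hold before the resource is at risk? This paper gives an exact answer for the agent-based model introduced in \cite{manzoor2016}. In that model, each agent adjusts her harvesting effort in response to a logistically growing resource and to the efforts of her neighbors.

Earlier work has concentrated on convergence to equilibrium. For two agents, global stability is known under a restriction on the parameters \cite{manzoor2018}, and a limit cycle has been observed numerically \cite[Ch.~6]{thesis}. Ruf, Hale, Manzoor and Muhammad \cite{ruf} proved global stability of the aggregate dynamics for leaderless networks, in which each agent exerts exactly as much influence as she receives. They closed by asking when a resource can be used without risk of long-term depletion. The same authors later treated strongly connected networks under a balance condition that fixes the agents' ecological attributions up to a common factor, and gave sufficient conditions for the resource to respect prescribed bounds over a finite horizon \cite{hale}. Both $n$-agent stability theorems rest on exact relations among the parameters. To our knowledge, it was not known whether a general network keeps the resource away from zero, or whether any network fails to do so.

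The answer turns out to depend on the social power of French and DeGroot \cite{french,degroot}. Let $P$ be the largest social power of an agent divided by the average, so that the leaderless networks are those with $P=1$. Our main result, Theorem~\ref{thm:two}, is that
\[
\text{the resource is permanent for all positive ecological parameters}\iff P\le 2 .
\]
Here permanence means that the resource eventually lies between two positive levels that are independent of the initial state. No connectivity or symmetry is assumed, and the threshold does not depend on the number of agents. When $P>2$, suitable parameters cause collapse even from an untouched resource with no initial harvesting (Theorem~\ref{thm:compact}). On a uniform star of five or more agents with a sufficiently responsive hub, a slowly growing resource collapses from almost every initial state (Theorem~\ref{thm:star}). As in \cite{manzoor2016,ruf,hale}, efforts may be negative and are not bounded in advance. The collapse results depend on this.

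The number two has a simple explanation. After a long shortage the agents are restocking, with a large negative total effort $-U$. The resource recovers and overshoots. Suppose that one agent $i$ reacts much faster than the others. She raises her effort by about $U$, which brings the total to zero. The others then imitate her, and this multiplies her correction by her relative social power $p_i$. The total effort becomes $(p_i-1)U$, and the shortage that follows reverses its sign. The cycle therefore grows when $p_i>2$. Theorem~\ref{thm:dichotomy} makes this picture rigorous for arbitrary networks: at large amplitude the logarithm of the resource moves like a bouncing ball, with a coefficient of restitution $\lambda$ given by a scalar integral equation.

The proof uses two ideas from other areas. The first is to deduce boundedness from a scaling limit of large initial states, as is done with fluid limits of queueing networks \cite{dai}. The second is that the logarithm of an exponential integral approximates a running maximum (see, e.g., \cite{my}), which turns the logistic equation into a reflection problem of Skorokhod type \cite{skorokhod}.

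Section~\ref{sec:model} describes the model. Section~\ref{sec:global} analyzes its global behavior for fixed parameters, and Section~\ref{sec:threshold} proves the threshold. Section~\ref{sec:star} treats the star graph. Sections~\ref{sec:disc} and~\ref{sec:conc} contain a discussion and the conclusion.

\section{System Dynamics}\label{sec:model}

This section recalls the model and defines the properties to be studied. Throughout, $\one$ is the vector of ones, $|\cdot|$ is the $1$-norm, $a^\pm=\max\{\pm a,0\}$, and $(k*m)(t)=\int_0^tk(t-s)m(s)\,ds$.

\subsection{The Ecological and Social Sub-models}

Let $x>0$ be the resource level as a fraction of carrying capacity, and let $y_i\in\R$ be the effort of agent $i\in\{1,\dots,n\}$. Negative effort represents restocking. The model of \cite{manzoor2016,ruf} is
\begin{equation}\label{eq:model}
\dot x=rx(1-x)-x\sum_{i=1}^n y_i,\qquad
\dot y_i=\alpha_i(x-\rho_i)+\sigma_i\sum_{j=1}^n\omega_{ij}(y_j-y_i).
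\end{equation}
The \emph{ecological parameters} are the growth rate $r$, the ecological attributions $\alpha_i$, and the scarcity thresholds $\rho_i$. The \emph{network} consists of the social orientations $\sigma_i>0$ and the tie strengths $\omega_{ij}\ge0$, where $\omega_{ii}=0$ and $\sum_j\omega_{ij}=1$. The non-dimensional system of \cite{ruf} is the case $r=1$, with $\alpha_i=b_i(1-\nu_i)$ and $\sigma_i=b_i\nu_i$ in the notation used there. The only standing assumption is the following.

\begin{assumption}\label{as:pos}
The parameters $r$, $\alpha_i$ and $\rho_i$ are all positive.
\end{assumption}

\subsection{Influence and Social Power}

The network enters \eqref{eq:model} through the Laplacian $L=\operatorname{diag}(\sigma)(I-[\omega_{ij}])$. The matrices $e^{-Lt}$, $t\ge0$, are row-stochastic, so the zero eigenvalue of $L$ is semisimple. By Gershgorin's theorem, all other eigenvalues have positive real part. Hence $e^{-Lt}$ converges to a projection $\Pi$ with $L\Pi=\Pi L=0$. On the invariant subspace $\E=\ker\Pi$, the matrix $L$ is invertible and $|e^{-Lt}\eta|\le Ce^{-\gamma t}|\eta|$ for some $C,\gamma>0$.

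Define the \emph{relative social powers} and their maximum by
\[
p^T=\one^T\Pi,\qquad P=\max_i p_i .
\]
Under imitation alone, a unit change in the effort of agent $i$ eventually changes the total effort by $p_i$. We have $p\ge0$, $p^TL=0$ and $\sum_ip_i=n$, and these relations determine $p$ if the network is strongly connected. The average of the $p_i$ is one. Moreover, $P=1$ exactly when $\one^TL=0$, which is the leaderless condition of \cite{ruf}.

\subsection{Permanence and Collapse}

\begin{definition}
System \eqref{eq:model} is \emph{permanent} if there are constants $0<c<C$ such that every solution satisfies $c\le x(t)\le C$ for all large $t$. A solution \emph{collapses} if, for every $\delta>0$, the fraction of the interval $[0,t]$ on which $x>\delta$ tends to zero as $t\to\infty$. A network is \emph{sustainable} if \eqref{eq:model} is permanent for all $r,\alpha,\rho$ satisfying Assumption~\ref{as:pos}.
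\end{definition}

Permanence is the standard notion of long-term survival in population dynamics \cite{hs}. Sustainability in this sense concerns the network alone and an infinite horizon, so it differs from the finite-horizon criterion of \cite{hale}.

\section{Global Behavior of Networks with Leaders}\label{sec:global}

The dynamics are first split into a consensus part and a disagreement part. The ratio $\lambda$ is then defined, the two phases of a large oscillation are analyzed, and the phases are combined in Theorem~\ref{thm:dichotomy}. Constants denoted by $C$ may depend on the network and the parameters, and may change from line to line.

\subsection{Transformed Dynamics}

Put $\beta_i=\alpha_i\rho_i$ and
\[
K=\one^T\alpha,\qquad \kappa=p^T\alpha,\qquad g=p^T\beta,\qquad x^*=g/\kappa,\qquad b=(I-\Pi)\alpha .
\]
The first four quantities are positive. Let $\bar\eta\in\E$ solve $L\bar\eta=-(I-\Pi)\beta$, and set
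\[
z=\log x,\qquad q=p^Ty+\one^T\bar\eta-r,\qquad \eta=(I-\Pi)y-\bar\eta .
\]
The map $(z,y)\mapsto(z,q,\eta)$ is affine and onto $\R\times\R\times\E$, and $q+\one^T\eta=\one^Ty-r$. Therefore \eqref{eq:model} gives
\begin{equation}\label{eq:nf}
\dot z=-rx-q-\one^T\eta,\qquad \dot q=\kappa x-g,\qquad \dot\eta=-L\eta+bx,\qquad x=e^z .
\end{equation}
The size of a state will be measured by
\[
N=x+\sqrt{z^-}+|q|+|\eta| .
\]
The sublevel sets of $N$ are compact, and $e^{-N^2}\le x\le N$.

The response of the total effort to a unit pulse of resource is
\[
k(t)=\one^Te^{-Lt}\alpha=\kappa+\one^Te^{-Lt}b .
\]
It starts at $k(0)=K$ and tends to $\kappa$.

\begin{lemma}\label{lem:kernel}
The number $\underline k=\inf_{t\ge0}k(t)$ satisfies $\underline k\ge\kappa/P$, with strict inequality if $P>1$.
\end{lemma}
\begin{proof}
Every entry of $e^{-Lt}\alpha$ is at least $\min_i\alpha_i$, and $p^Te^{-Lt}\alpha=\kappa$. Since $P\one-p\ge0$,
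\[
Pk(t)-\kappa=(P\one-p)^Te^{-Lt}\alpha\ge n(P-1)\min_i\alpha_i. \qedhere
\]
\end{proof}

Let $X(t)=\int_0^tx$ and $F=z+rX$. Solving the two linear equations in \eqref{eq:nf} gives
\begin{align}
\dot F(t)&=-q(0)-\one^Te^{-Lt}\eta(0)+gt-(k*x)(t),\label{eq:Fdot}\\
F(t)&=z(0)-q(0)t-\int_0^t\one^Te^{-Ls}\eta(0)\,ds+\frac{g}{2}t^2-(k*X)(t).\label{eq:F}
\end{align}
Since $k>0$ and $z\le F$, the resource is bounded on bounded time intervals, so all solutions exist for all $t\ge0$. The derivative of $e^{rX}$ is $re^F$, which yields
\begin{equation}\label{eq:soft}
rX(t)=\log\Big(1+r\int_0^te^{F(s)}ds\Big).
\end{equation}

\subsection{The Rebound Ratio}

At large amplitude the right side of \eqref{eq:soft} is close to a running maximum. This leads to the following equation. Given $\zeta\le0$, $q_0\in\R$ and $\eta_0\in\E$, consider
\begin{equation}\label{eq:limit}
r\,m(t)=\max_{0\le s\le t}\big[f(s)-(k*m)(s)\big]^+,\qquad
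f(t)=\zeta-q_0t-\int_0^t\one^Te^{-Ls}\eta_0\,ds .
\end{equation}

\begin{lemma}\label{lem:limit}
Equation \eqref{eq:limit} has a unique continuous solution on $[0,\infty)$. It is nondecreasing, with $m(0)=0$ and $m(\infty)\le(\sup\dot f)^+/\underline k$. The number $q_\infty=q_0+\kappa m(\infty)$ is nonnegative, and $G=f-k*m$ satisfies $G(t)/t\to-q_\infty$.
\end{lemma}
\begin{proof}
On each interval $[0,T]$, the fixed-point map defined by \eqref{eq:limit} is a contraction in the norm $\sup_te^{-ct}|m(t)|$ when $c>\sup k/r$. This gives existence and uniqueness. Monotonicity and $m(0)=0$ are immediate. Next,
\[
\dot G(t)=\dot f(t)-\int_0^tk(t-s)\,dm(s)\le\sup\dot f-\underline k\,m(t).
\]
If $m$ reaches $(\sup\dot f)^+/\underline k$, then $G$ is nonincreasing from that time on, and $m$ stays constant. This proves the bound. Since $k(t)\to\kappa$ and $\dot f(t)\to-q_0$, we get $G(t)/t\to-q_\infty$. Finally, $G\le rm(\infty)$ forces $q_\infty\ge0$.
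\end{proof}

\begin{definition}
Let $m$ solve \eqref{eq:limit} with $f(t)=t$. The \emph{rebound ratio} is $\lambda=\kappa m(\infty)-1\ge0$.
\end{definition}

The ratio depends on $L$, $\alpha$ and $r$, but not on $\rho$. Equation \eqref{eq:limit} is positively homogeneous, so the data $(\zeta,q_0,\eta_0)=(0,-V,0)$ with $V>0$ give $q_\infty=\lambda V$. For every $\tau>0$,
\begin{equation}\label{eq:bounds}
\frac{\kappa\tau}{r+\int_0^\tau k}\ \le\ 1+\lambda\ \le\ \frac{\kappa}{\underline k}.
\end{equation}
The upper bound comes from Lemma~\ref{lem:limit}. The lower bound follows from $rm(\tau)\ge\tau-m(\tau)\int_0^\tau k$.

\subsection{A Priori Estimates}

The next lemma shows that a bound on $q$ controls the other variables, and that a large value of $|q|$ comes with a deep shortage.

\begin{lemma}\label{lem:apriori}
Let $U\ge1$ and suppose that $|q|\le U$ on $[0,T]$. Then
\begin{itemize}
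\item[(a)] $|\eta(t)|\le Ce^{-\gamma t}|\eta(0)|+CU$ on $[0,T]$.
\end{itemize}
If also $|\eta(0)|\le U$, then the following hold for $0\le s\le t\le T$.
\begin{itemize}
\item[(b)] $x(t)\le\max\{x(0),CU/r\}$, and $x(t)\le CU^2$ if $t\ge1$.
\item[(c)] $\big|z(t)-z(s)+\int_s^tq\big|\le C(U+t-s)$.
\item[(d)] If $t\ge1$, $0\le h\le|q(t)|/g$, and $t'=t+h\operatorname{sgn}q(t)$ lies in $[0,T]$, then
\[
z(t')\le-|q(t)|h+\tfrac12gh^2+CU .
\]
\end{itemize}
The constant $C$ is independent of $T$ and $U$, and is uniform for $r$ in bounded subsets of $(0,\infty)$.
\end{lemma}
\begin{proof}
The equation for $q$ gives
\begin{equation}\label{eq:mass}
\kappa\int_s^tx\le2U+g(t-s).
\end{equation}
Part (a) follows by applying \eqref{eq:mass} on unit intervals in the variation of constants formula for $\eta$.

When $|\eta(0)|\le U$, part (a) gives
\begin{equation}\label{eq:logistic}
\dot x\le x(CU-rx),
\end{equation}
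and the first bound in (b) follows. For the second, choose $s\in[t-1,t]$ with $x(s)=\int_{t-1}^tx\le CU$. Then $x(t)\le x(s)+CU\int_s^tx\le CU^2$.

The expression in (c) is the absolute value of $r\int_s^tx+\one^T\int_s^t\eta$. We have $L\int_s^t\eta=\eta(s)-\eta(t)+b\int_s^tx$, and $L$ is invertible on $\E$. So (c) follows from (a) and \eqref{eq:mass}.

For (d), use $\dot q\ge-g$. If $q(t)>0$, then $q(t+u)\ge|q(t)|-gu$ for $0\le u\le h$. If $q(t)<0$, then $q(t-u)\le-|q(t)|+gu$. Insert these bounds in (c) and use $z(t)\le\log(CU^2)$.
\end{proof}

\subsection{Booms and Busts}

A \emph{scaled sequence} is a sequence of solutions of \eqref{eq:nf}, together with numbers $U_j\to\infty$, such that $N_j(0)=O(U_j)$ and the following limits exist:
\[
\frac{z_j(0)}{U_j}\to\zeta\in[-\infty,0],\qquad
\frac{z_j(0)}{U_j^2}\to-d\le0,\qquad
\frac{q_j(0)}{U_j}\to q_0,\qquad
\frac{\eta_j(0)}{U_j}\to\eta_0 .
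\]
We call $(\zeta,d,q_0,\eta_0)$ its \emph{data}. Every sequence with $N_j(0)=O(U_j)$ and $U_j\to\infty$ has a scaled subsequence. If $\zeta$ is finite, then $d=0$. Statements about scaled sequences are meant for all large $j$.

\begin{lemma}[Boom]\label{lem:boom}
Consider a scaled sequence with $\zeta>-\infty$, and let $q_\infty$ be as in Lemma~\ref{lem:limit}. There are times $t_j\le\sqrt{U_j}$ such that $N_j=O(U_j)$ and $z_j=o(U_j^2)$ uniformly on $[0,t_j]$, and
\[
q_j(t_j)/U_j\to q_\infty,\qquad x_j(t_j)+|\eta_j(t_j)|=o(U_j).
\]
If $q_\infty>0$, then also $z_j(t_j)/U_j\to-\infty$.
\end{lemma}
\begin{proof}
By \eqref{eq:Fdot}, $\dot z_j\le CU_j-rx_j$ on $[0,U_j]$, so $x_j\le CU_j$ there. Fix $T$. For $s\le t\le T$ we have $rX_j(t)\ge rX_j(s)\ge F_j(s)-\log(CU_j)$. Combining this with $X_j\ge0$ and \eqref{eq:soft} gives
\[
\max_{[0,t]}F_j^+-\log(CU_j)\ \le\ rX_j(t)\ \le\ \max_{[0,t]}F_j^++\log(1+rT).
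\]
Put $m_j=X_j/U_j$. By \eqref{eq:F}, $F_j/U_j=f-k*m_j+o(1)$ uniformly on $[0,T]$. Thus $m_j$ satisfies \eqref{eq:limit} up to a uniform error $o(1)$, and
\[
r|m_j(t)-m(t)|\le o(1)+(\sup k)\int_0^t|m_j-m| .
\]
Gronwall's inequality gives $m_j\to m$ uniformly on $[0,T]$. It follows that, uniformly on $[0,T]$,
\[
\frac{q_j}{U_j}\to q_0+\kappa m,\qquad
\frac{z_j}{U_j}\to G-rm,\qquad
\frac{\eta_j(t)}{U_j}\to\hat\eta(t):=e^{-Lt}\eta_0+\int_0^te^{-L(t-s)}b\,dm(s),
\]
where the last limit uses an integration by parts.

By a diagonal argument there are $T_j\to\infty$, with $T_j\le\sqrt{U_j}$, such that the errors in these three limits and in $m_j\to m$ tend to zero uniformly on $[0,T_j]$. Since $m$ is bounded and monotone, $\hat\eta$ is bounded and tends to zero, and $m(T_j)-m(T_j-1)\to0$. By the mean value theorem, there is $t_j\in[T_j-1,T_j]$ with
\[
x_j(t_j)=X_j(T_j)-X_j(T_j-1)=o(U_j).
\]
Finally, $G(t)-rm(t)=-q_\infty t+o(t)$. Hence $z_j=O(U_j^{3/2})$ on $[0,t_j]$, and $z_j(t_j)/U_j\to-\infty$ if $q_\infty>0$.
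\end{proof}

\begin{lemma}[Bust]\label{lem:bust}
Consider a scaled sequence with $\zeta=-\infty$, and put $V=\sqrt{q_0^2+2gd}$. Let $t_j$ be the first time at which $z_j=-\sqrt{U_j}$. Then $t_j$ is finite, $t_j\to\infty$, and
\[
\frac{t_j}{U_j}\to\frac{q_0+V}{g},\qquad
\frac{q_j(t_j)}{U_j}\to-V,\qquad
|\eta_j(t_j)|\le CU_je^{-\gamma t_j}+o(1).
\]
Uniformly on $[0,t_j]$, we have $N_j=O(U_j)$ and
\begin{equation}\label{eq:parabola}
z_j(t)=z_j(0)-q_j(0)t+\tfrac12gt^2+O(U_j).
\end{equation}
The same holds if the $j$th solution has its own growth rate $r_j$, provided that the $r_j$ are bounded.
\end{lemma}
\begin{proof}
Fix $A>0$ with $-d-q_0A+gA^2/2>0$. On $[0,\min\{t_j,AU_j\}]$ we have $x_j\le e^{-\sqrt{U_j}}$, so uniformly on this interval
\[
q_j(t)=q_j(0)-gt+o(1),\qquad \eta_j(t)=e^{-Lt}\eta_j(0)+o(1).
\]
Integrating the equation for $z$ gives \eqref{eq:parabola} and $N_j=O(U_j)$ on the same interval. The right side of \eqref{eq:parabola} is positive at $t=AU_j$, so $t_j<AU_j$. Since $|\dot z_j|=O(U_j)$ and $\zeta=-\infty$, we have $t_j\to\infty$. In particular, $\eta_j(t_j)=o(U_j)$.

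From \eqref{eq:parabola},
\[
q_j(t_j)^2=q_j(0)^2+2g\big(z_j(t_j)-z_j(0)\big)+O(U_j)=(V^2+o(1))U_j^2 .
\]
Also $\dot z_j(t_j)\ge0$, which gives $q_j(t_j)\le|\eta_j(t_j)|=o(U_j)$. Hence $q_j(t_j)/U_j\to-V$. The limit of $t_j/U_j$ follows from the formula for $q_j$.
\end{proof}

Say that a scaled sequence \emph{arrives with speed $V\ge0$} at times $T_j$ if $N_j=O(U_j)$ on $[0,T_j]$ and, at time $T_j$,
\[
q_j/U_j\to-V,\qquad x_j+|\eta_j|=o(U_j),\qquad z_j=o(U_j^2),
\]
with $z_j(T_j)=-\sqrt{U_j}$ if $V>0$. Then $N_j(T_j)/U_j\to V$. If $V>0$, the sequence restarted at the times $T_j$ is a scaled sequence with data $(0,0,-V,0)$.

\begin{lemma}[Return]\label{lem:return}
Every scaled sequence arrives with some speed $V\ge\max\{q_0,\sqrt{2gd}\}$. If its data are $(0,0,-V_0,0)$ with $V_0>0$, it arrives with speed $V=\lambda V_0$. If in addition $\lambda>0$, then $T_j$ can be taken to be the first time after $VU_j/g$ at which $z_j=-\sqrt{U_j}$, and
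\begin{equation}\label{eq:cycle}
\frac{T_j}{U_j}\to\frac{2V}{g},\qquad \eta_j(T_j)\to0,\qquad
z_j(t)=-\frac g2\,t\,(T_j-t)+o(U_j^2)\ \text{ uniformly on }[0,T_j].
\end{equation}
\end{lemma}
\begin{proof}
If $\zeta=-\infty$, apply Lemma~\ref{lem:bust}. Otherwise $d=0$, and we apply Lemma~\ref{lem:boom}. If $q_\infty=0$, the sequence has arrived with speed $0$. If $q_\infty>0$, the restarted sequence has data $(-\infty,0,q_\infty,0)$, and it arrives with speed $q_\infty$ by Lemma~\ref{lem:bust}. In both cases $V=q_\infty\ge q_0$.

For the data $(0,0,-V_0,0)$ we have $q_\infty=\lambda V_0$. If this is positive, the boom lasts at most $\sqrt{U_j}$ and the bust lasts $(2V/g+o(1))U_j$. The description of $T_j$ and \eqref{eq:cycle} then follow from Lemmas~\ref{lem:boom} and~\ref{lem:bust}.
\end{proof}

\subsection{Permanence or Collapse}

\begin{theorem}\label{thm:dichotomy}
Consider \eqref{eq:model} on any network, under Assumption~\ref{as:pos}.
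\begin{itemize}
\item[(i)] If $\lambda<1$, the system is permanent. More precisely, there is $C$ such that every solution satisfies $N(t)\le C(1+N(0))$ for all $t\ge0$ and $N(t)\le C$ for all large $t$.
\item[(ii)] If $\lambda>1$, the initial states whose solutions collapse form a nonempty open set. There is $C$ such that every other solution satisfies $\limsup_{t\to\infty} N(t)\le C$. For each collapsing solution there are times $\tau_j\uparrow\infty$ such that
\begin{equation}\label{eq:law}
\frac{\tau_{j+1}}{\tau_j}\to\lambda,\qquad
\log x(t)=-\frac g2(t-\tau_j)(\tau_{j+1}-t)+o(\tau_j^2)\ \text{ uniformly on }[\tau_j,\tau_{j+1}].
\end{equation}
In particular, such a solution satisfies $\liminf_{t\to\infty}t^{-2}\log x(t)=-g(\lambda-1)^2/(8\lambda)$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) We claim that there is $B\ge1$ with the following property: whenever $N(0)\ge B$, there is a time $T$ with $N(T)\le N(0)/2$ and $N\le BN(0)$ on $[0,T]$.

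Suppose not. For each $j$, choose a solution that violates the property with $B=j$, put $U_j=N_j(0)\ge j$, and pass to a scaled subsequence. By Lemma~\ref{lem:return}, it arrives successively with speeds $V,\lambda V,\lambda^2V,\dots$, where we stop as soon as the speed is below $1/2$. This takes finitely many steps. Hence $N_j=O(U_j)$ until the last arrival, and $N_j<U_j/2$ at that time. This is a contradiction for large $j$, and the claim follows.

Applying the claim repeatedly, every solution reaches $\{N\le B\}$, and $N\le BN(0)$ until it does. Suppose that $N(t)>2B^2$ at a later time $t$, and let $s<t$ be the last time with $N(s)=2B$. Apply the claim at time $s$. Since $N(s+T)\le B$ while $N\ge2B$ on $[s,t]$, we have $s+T>t$. Then $N(t)\le2B^2$, a contradiction. This proves both bounds, and permanence follows from $e^{-N^2}\le x\le N$.

(ii) \emph{Step 1: an open set of collapsing solutions.} Define the nonempty open sets
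\[
S_B=\big\{q<-B,\ \ |\eta|<1,\ \ -\sqrt{|q|}<z<0\big\},\qquad B\ge0 .
\]
For a state in $S_0$, put $U=|q|$, and let $T$ be the first time after $\lambda U/g$ at which $z=-\sqrt U$. Any sequence of such states with $U_j\to\infty$ is a scaled sequence with data $(0,0,-1,0)$. Since the sequence is arbitrary, Lemma~\ref{lem:return} shows that there is $B>0$ such that every state in $S_B$ satisfies
\[
T<\infty,\qquad q(T)<-\tfrac12(1+\lambda)U,\qquad|\eta(T)|<1 .
\]
Then $z(T)=-\sqrt U>-\sqrt{|q(T)|}$, so the state at time $T$ is again in $S_B$.

A solution that enters $S_B$ therefore returns to it at times $\tau_1<\tau_2<\cdots$, with $U_j=|q(\tau_j)|\to\infty$. Lemma~\ref{lem:return}, applied to these states, gives $U_{j+1}/U_j\to\lambda$ and $(\tau_{j+1}-\tau_j)/U_j\to2\lambda/g$. By the Stolz--Ces\`aro theorem, $\tau_{j+1}/\tau_j\to\lambda$. Thus $U_j=O(\tau_j)$, and \eqref{eq:cycle} gives \eqref{eq:law}.

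By \eqref{eq:law}, the part of $[\tau_j,\tau_{j+1}]$ on which $x>\delta$ has measure $o(\tau_j)$. Since the $\tau_j$ grow geometrically, the solution collapses. The value of the lower limit follows from
\[
\max_{1\le u\le\lambda}\frac{(u-1)(\lambda-u)}{u^2}=\frac{(\lambda-1)^2}{4\lambda}.
\]

\emph{Step 2: all other solutions are uniformly bounded in the limit.} Let $D=\max\{|q|,\sqrt{z^-}\}$ and $D^*=\limsup_{t\to\infty}D(t)$. If $D^*$ is finite, then Lemma~\ref{lem:apriori}(a) and \eqref{eq:logistic}, applied from a late time, give $\limsup N\le C(1+D^*)$. It therefore suffices to bound $D^*$ uniformly over the solutions that never enter $S_B$.

Suppose that there are such solutions with $D_j^*\ge j$, where $D_j^*=\infty$ is allowed. We choose times $s_j$ and put $U_j=D_j(s_j)$, as follows.
\begin{itemize}
\item If $D_j^*=\infty$, let $s_j$ be the first time at which $D_j=\max\{j,2N_j(0)\}$.
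\item If $D_j^*<\infty$, shift time so that $D_j\le2D_j^*$ and $N_j\le CD_j^*$ on $[0,\infty)$. Then choose $s_j\ge D_j^*/g$ with $D_j(s_j)\ge D_j^*/2$.
\end{itemize}
In both cases $U_j\ge j/2$ and $N_j\le CU_j$ on $[0,s_j]$, by Lemma~\ref{lem:apriori} in the first case. Moreover, if $q_j(s_j)=-U_j$, then $s_j\ge U_j/(2g)$. In the first case this follows from $\dot q\ge-g$.

Along a subsequence, one of three alternatives holds. If $q_j(s_j)=U_j$, restart at $s_j$ to obtain a scaled subsequence with $q_0=1$. If $z_j(s_j)=-U_j^2$, restart at $s_j$ to obtain $d=1$. If $q_j(s_j)=-U_j$, restart at $s_j-U_j/(2g)$, where Lemma~\ref{lem:apriori}(d) gives $d\ge3/(8g)$.

In each alternative, Lemma~\ref{lem:return} gives an arrival with a speed $V>0$, followed by arrivals with speeds $\lambda^\ell V$. Take $\ell\ge1$ with $\lambda^\ell V>1$. At that arrival $q_j<-U_j$, $z_j=-\sqrt{U_j}$ and $\eta_j\to0$. The state is then in $S_B$ for large $j$, which is a contradiction.

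Thus a solution collapses if and only if it enters $S_B$. This is an open condition on the initial state.
\end{proof}

\section{The Threshold on Social Power}\label{sec:threshold}

This section characterizes the sustainable networks. It then shows that collapse above the threshold does not require extreme initial states.

\subsection{Sustainable Networks}

\begin{theorem}\label{thm:two}
A network is sustainable for the model \eqref{eq:model} if and only if $P\le2$.
\end{theorem}
\begin{proof}
By \eqref{eq:bounds} and Lemma~\ref{lem:kernel}, we have $\lambda=0$ if $P=1$ and $\lambda<P-1$ if $P>1$. So $P\le2$ implies $\lambda<1$ for all parameters, and Theorem~\ref{thm:dichotomy}(i) applies.

Suppose that $P=p_i>2$. Take $\alpha_i=1$ and the other attributions small enough that $\kappa>2K$. Since $k(0)=K$, there are $\tau>0$ and $r_0>0$ such that
\begin{equation}\label{eq:theta}
\theta:=\frac{\kappa\tau}{r_0+\int_0^\tau k}-1>1 .
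\end{equation}
By \eqref{eq:bounds}, $\lambda\ge\theta$ for all $r\le r_0$. Theorem~\ref{thm:dichotomy}(ii) then gives collapsing solutions for every positive $\rho$.
\end{proof}

\begin{corollary}\label{cor:graphs}
\begin{itemize}
\item[(a)] Every network of two agents is sustainable.
\item[(b)] A strongly connected leaderless network remains sustainable if each $\sigma_i$ is multiplied by its own factor $c_i\in[1,2]$.
\item[(c)] Consider a connected undirected graph with degrees $d_i$, equal social orientations, and $\omega_{ij}=1/d_i$ on each edge. It is sustainable if and only if its maximum degree is at most twice its average degree. In particular, a tree with these weights is sustainable if and only if no agent has more than three neighbors.
\end{itemize}
\end{corollary}
\begin{proof}
Part (a) follows from $P\le n$. In (b) and (c), solving $p^TL=0$ shows that $p_i$ is proportional to $1/c_i$ and to $d_i$, respectively. The average degree of a tree is $2-2/n$.
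\end{proof}

\subsection{Collapse from Prescribed Initial States}

The key step is that the bounds on non-collapsing solutions do not deteriorate as $r\to0$.

\begin{lemma}\label{lem:uniform}
Fix a network and positive $\alpha,\rho$ with $\kappa>2K$. There are $r_0>0$ and $C$ such that, for all $r\in(0,r_0]$, every solution of \eqref{eq:nf} that does not collapse satisfies
\[
\sup_{t\ge0}\big(|q|+|\eta|\big)\le C\big(1+|q(0)|+|\eta(0)|\big),\qquad \limsup_{t\to\infty}N(t)\le C .
\]
\end{lemma}
\begin{proof}
Choose $\tau$ and $r_0$ as in \eqref{eq:theta}. For $r\le r_0$ we have $\lambda>1$, so each non-collapsing solution is bounded by Theorem~\ref{thm:dichotomy}(ii). We first show that if either estimate fails, then there are solutions with growth rates $r_j\le r_0$, numbers $U_j\to\infty$ and times $s_j$ such that
\begin{equation}\label{eq:deep}
|q_j|\le U_j\ \text{ and }\ |\eta_j|\le CU_j\ \text{ on }[0,\infty),\qquad
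z_j(s_j)\le-(1-o(1))\frac{U_j^2}{2g}.
\end{equation}

Suppose that the first estimate fails. By Lemma~\ref{lem:apriori}(a), there are solutions with $U_j=\sup|q_j|\to\infty$ and $|q_j(0)|+|\eta_j(0)|=o(U_j)$. Choose a time at which $|q_j|=(1-o(1))U_j$, and recall that $\dot q\ge-g$. If $q_j$ is positive there, this time can be taken to be at least $1$. If $q_j$ is negative there, this time is at least $(1-o(1))U_j/g$. In both cases Lemma~\ref{lem:apriori}(d), with $h=(1-o(1))U_j/g$, gives \eqref{eq:deep}.

Suppose that the second estimate fails. By Lemma~\ref{lem:apriori}(a) and the second bound in (b), there are solutions with
\[
U_j=1+\limsup_{t\to\infty}\max\Big\{|q_j|,\sqrt{2gz_j^-}\Big\}\to\infty .
\]
After a shift of time, the first two bounds in \eqref{eq:deep} hold. The maximum exceeds $U_j-2$ at arbitrarily late times. This gives the third bound, either directly or through Lemma~\ref{lem:apriori}(d).

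It remains to rule out \eqref{eq:deep}. Since $q_j$ is bounded, $x_j$ has time average $x^*$, so $x_j>x^*/2$ at arbitrarily late times. By moving $s_j$ forward if necessary, we may assume that $z_j(s_j)/U_j^2\to-1/(2g)$. Restart at $s_j$ and pass to a scaled subsequence. By Lemma~\ref{lem:bust}, it arrives with a speed $V\ge1$.

Restart once more at the arrival. Lemma~\ref{lem:apriori}(b), applied to the original solution, gives $z_j(\tau)\le\log(CU_j^2)$. Evaluating \eqref{eq:F} at $\tau$ and using the monotonicity of $X_j$, we find
\[
\Big(r_0+\int_0^\tau k\Big)X_j(\tau)\ \ge\ r_jX_j(\tau)+(k*X_j)(\tau)\ \ge\ (V\tau-o(1))U_j .
\]
Therefore
\[
q_j(\tau)=q_j(0)+\kappa X_j(\tau)-g\tau\ge(\theta V-o(1))U_j>U_j,
\]
which contradicts \eqref{eq:deep}.
\end{proof}

\begin{theorem}\label{thm:compact}
Suppose that $P>2$. For every $r>0$ and every compact set $\mathcal C\subset(0,\infty)\times\R^n$, there are attributions $\alpha_i>0$ and thresholds $\rho_i\in(0,1)$ such that every solution of \eqref{eq:model} starting in $\mathcal C$ collapses.
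\end{theorem}
\begin{proof}
Choose a positive vector $\bar\alpha$ with $p^T\bar\alpha>2\,\one^T\bar\alpha$. For $A>1$, put $\alpha=A\bar\alpha$ and $\rho_i=1/A$. Then $\beta=\bar\alpha$, so the coordinates $q$ and $\eta$ do not depend on $A$. With $\xi=Ax$, the triple $(\log\xi,q,\eta)$ solves \eqref{eq:nf} with growth rate $r/A$, attributions $\bar\alpha$ and all thresholds equal to one.

Let $A\ge r/r_0$, and suppose that a solution starting in $\mathcal C$ does not collapse. Lemma~\ref{lem:uniform} gives $|q|+|\eta|\le C$ for all time, with $C$ independent of $A$ and of the initial state in $\mathcal C$. By \eqref{eq:mass}, $\int_0^1\xi\le C$. The first equation of \eqref{eq:nf} then gives $\xi(t)\ge e^{-C}Ax(0)$ on $[0,1]$. Since $x(0)$ is bounded away from zero on $\mathcal C$, these two bounds are incompatible for large $A$.
\end{proof}

In particular, $\mathcal C$ may be any compact neighborhood of the state $x=1$, $y=0$, in which the resource is at carrying capacity and nobody is harvesting.

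\section{The Star Graph}\label{sec:star}

The simulations in \cite{ruf} use a five-agent star whose social orientations are tuned to make it leaderless. This section considers the \emph{uniform star} on $n\ge3$ agents, in which all agents have the same orientation $\sigma$. Agent $1$ is the hub, with $\omega_{1j}=1/(n-1)$ and $\omega_{j1}=1$ for $j\ge2$. Then $p_1=n/2$ and $p_j=n/(2n-2)$, so the uniform star is sustainable exactly when $n\le4$. If $\alpha_0$ denotes the mean attribution of the leaves, then
\[
\kappa=\tfrac n2(\alpha_1+\alpha_0),\qquad K=\alpha_1+(n-1)\alpha_0 .
\]

The vector $\one-p$ is a left eigenvector of $L$ with eigenvalue $\mu=2\sigma$. Setting $w=\one^T\eta=(\one-p)^T\eta$ gives the closed system
\begin{equation}\label{eq:star}
\dot z=-rx-q-w,\qquad \dot q=\kappa(x-x^*),\qquad \dot w=-\mu w-(\kappa-K)x .
\end{equation}
It has a unique equilibrium $E_r$, at which the characteristic polynomial is
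\[
s^3+(\mu+rx^*)s^2+x^*(K+r\mu)s+x^*\kappa\mu .
\]
The remaining $n-2$ eigenvalues of \eqref{eq:model} correspond to differences between leaves and equal $-\sigma$. By the Routh--Hurwitz test, the equilibrium is locally exponentially stable if
\begin{equation}\label{eq:rh}
(\mu+rx^*)(K+r\mu)>\kappa\mu .
\end{equation}
If the reverse strict inequality holds, the equilibrium is hyperbolic with two unstable eigenvalues.

\subsection{Local Stability and Permanence Are Independent}

Let $n\in\{3,4\}$ and $\alpha_1>\alpha_0$. Then $\kappa>K$, so the equilibrium is unstable for small $r$. The system is nevertheless permanent, by Theorem~\ref{thm:two}.

For the opposite case, take $n=5$, $r=1$, $\sigma=0.005$, $\alpha=(1,0.01,0.01,0.01,0.01)$ and all $\rho_i=1/2$. Then $K=1.04$, $\kappa=2.525$ and $\mu=0.01$. Condition \eqref{eq:rh} reads $0.5355>0.02525$, so the equilibrium is locally stable. However, $k(t)=\kappa-(\kappa-K)e^{-\mu t}\le K+(\kappa-K)\mu t$, and \eqref{eq:bounds} with $\tau=10$ gives
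\[
1+\lambda\ge\frac{25.25}{12.1425}>2.07 .
\]
A nonempty open set of initial states therefore leads to collapse.

\subsection{Collapse from Almost Every Initial State}

\begin{theorem}\label{thm:star}
Consider the uniform star with $n\ge5$, any $\sigma>0$, any positive thresholds, and positive attributions satisfying $(n-4)\alpha_1>(3n-4)\alpha_0$. There is $r_1>0$ such that, for all $r\in(0,r_1)$, the solution of \eqref{eq:model} collapses for Lebesgue-almost every initial state.
\end{theorem}
\begin{proof}
The condition on the attributions is equivalent to $\kappa>2K$. First consider \eqref{eq:star} with $r=0$, and let $\tilde q,\tilde w$ be the deviations of $q,w$ from their values at $E_0$. The function
\[
H=x-x^*z+\frac{\tilde q^2}{2\kappa}-\frac{\tilde w^2}{2(\kappa-K)}
\qquad\text{satisfies}\qquad
\dot H=\frac{\mu\,\tilde w^2}{\kappa-K}\ge0 .
\]
This is a sign-indefinite variant of the Lyapunov function in \cite{ruf}. The only solution with $\tilde w\equiv0$ is $E_0$. By LaSalle's principle \cite{khalil}, a solution that is bounded on all of $\R$ tends to $E_0$ in both time directions. Then $H$ is constant along it, so it equals $E_0$.

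Now let $r>0$ be small, and let $\Gamma\subset\R^3$ be the positive limit set of a non-collapsing solution of \eqref{eq:star}. It is nonempty, compact and invariant. By Lemma~\ref{lem:uniform}, it lies in a compact set that depends neither on $r$ nor on the solution. By continuous dependence, any limit of points of such sets as $r\to0$ lies on a solution of the $r=0$ system that is bounded on $\R$, and hence equals $E_0$. So all these sets lie in any prescribed ball around $E_0$ once $r$ is small enough.

The Jacobian $J$ at $E_0$ is hyperbolic, since $K\mu<\kappa\mu$. For a solution in $\Gamma$, the deviation $\Delta$ from $E_r$ is bounded on $\R$ and satisfies $\dot\Delta=(J+M(t))\Delta$, where $\sup_t\|M(t)\|\to0$ uniformly as $r\to0$. Hyperbolicity of $J$ gives $\sup|\Delta|\le C\sup|M\Delta|$, so $\Delta=0$ for small $r$.

Thus every non-collapsing solution converges to $E_r$ and lies on its stable manifold. For small $r$, this manifold is one-dimensional and has measure zero in $\R^3$. The affine map $(z,y)\mapsto(z,q,w)$ is onto, because $p$ and $\one$ are linearly independent. The preimage of the stable manifold therefore has measure zero as well.
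\end{proof}

For five agents, the hypothesis on the attributions is $\alpha_1>11\alpha_0$.

\section{Discussion}\label{sec:disc}

Environmental concern and social structure play different roles in this model. The scarcity thresholds set the equilibrium level $x^*$, but they do not enter $\lambda$. If $\lambda>1$, no increase in environmental concern removes the possibility of collapse. A cap on social power does remove it, and the cap can be checked without any knowledge of the agents' ecological attitudes. It is far less demanding than leaderlessness, as Corollary~\ref{cor:graphs} shows. It is more demanding than the condition $P/n\to0$ under which a growing DeGroot society aggregates information correctly \cite{golub}. A large society can therefore be wise in that sense and still fail to be sustainable.

The collapse found here resembles integrator windup. During a shortage the agents keep lowering their effort, which eventually becomes large and negative. The recovery then overshoots the carrying capacity, and imitation turns the response into overharvesting. Along a collapsing solution the efforts are unbounded. A model with bounded or nonnegative efforts would need a separate analysis, as would a growth law other than the logistic one, which enters through \eqref{eq:soft}.

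Two questions remain open within the present model. Theorem~\ref{thm:dichotomy} does not decide the case $\lambda=1$. This does not affect Theorem~\ref{thm:two}, because $\lambda<1$ holds even at $P=2$. In addition, the constants in Theorem~\ref{thm:dichotomy} come from a compactness argument and depend on the parameters. Part (i) keeps the resource above $\exp(-C(1+N(0))^2)$ at all times, but this level may be very low. Explicit constants would be needed to guarantee prescribed bounds of the kind studied in \cite{hale}.

\section{Conclusion}\label{sec:conc}

For the consumption model \eqref{eq:model}, a network keeps the resource permanent for all positive ecological parameters exactly when no agent holds more than twice the average social power. For fixed parameters with $\lambda\ne1$, the rebound ratio decides whether collapse is possible and gives the asymptotic form of every collapse. Local stability of the equilibrium neither implies permanence nor follows from it.

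\begin{thebibliography}{99}

\bibitem{ostrom} E. Ostrom. \emph{Governing the Commons}. Cambridge University Press, 1990.

\bibitem{bodin} \"O. Bodin and C. Prell, editors. \emph{Social Networks and Natural Resource Management}. Cambridge University Press, 2011.

\bibitem{manzoor2016} T. Manzoor, E. Rovenskaya, and A. Muhammad. Game-theoretic insights into the role of environmentalism and social-ecological relevance: A cognitive model of resource consumption. \emph{Ecological Modelling}, 340:74--85, 2016.

\bibitem{manzoor2018} T. Manzoor, E. Rovenskaya, A. Davydov, and A. Muhammad. Learning through fictitious play in a game-theoretic model of natural resource consumption. \emph{IEEE Control Systems Letters}, 2(1):163--168, 2018.

\bibitem{thesis} T. Manzoor. \emph{Towards a Cybernetic Foundation for Natural Resource Governance}. PhD thesis, Lahore University of Management Sciences, 2017. arXiv:1803.09369.

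\bibitem{ruf} S. F. Ruf, M. T. Hale, T. Manzoor, and A. Muhammad. Stability of leaderless resource consumption networks. arXiv:1804.04217, 2018.

\bibitem{hale} M. T. Hale, S. F. Ruf, T. Manzoor, and A. Muhammad. Stability and sustainability of resource consumption networks. arXiv:1901.03211, 2019.

\bibitem{french} J. R. P. French, Jr. A formal theory of social power. \emph{Psychological Review}, 63(3):181--194, 1956.

\bibitem{degroot} M. H. DeGroot. Reaching a consensus. \emph{Journal of the American Statistical Association}, 69(345):118--121, 1974.

\bibitem{dai} J. G. Dai. On positive Harris recurrence of multiclass queueing networks: A unified approach via fluid limit models. \emph{Annals of Applied Probability}, 5(1):49--77, 1995.

\bibitem{my} H. Matsumoto and M. Yor. An analogue of Pitman's $2M-X$ theorem for exponential Wiener functionals. Part I: A time-inversion approach. \emph{Nagoya Mathematical Journal}, 159:125--166, 2000.

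\bibitem{skorokhod} A. V. Skorokhod. Stochastic equations for diffusion processes in a bounded region. \emph{Theory of Probability and Its Applications}, 6(3):264--274, 1961.

\bibitem{hs} J. Hofbauer and K. Sigmund. \emph{Evolutionary Games and Population Dynamics}. Cambridge University Press, 1998.

\bibitem{khalil} H. K. Khalil. \emph{Nonlinear Systems}, 3rd edition. Prentice Hall, 2002.

\bibitem{golub} B. Golub and M. O. Jackson. Na\"ive learning in social networks and the wisdom of crowds. \emph{American Economic Journal: Microeconomics}, 2(1):112--149, 2010.

\end{thebibliography}

\end{document}
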